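\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\TV}{d_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\textbf{Sharp Thresholds for Corners of Powers of Wigner Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
It has been proposed that a large power of a real $n\times n$ Wigner matrix $A$ is, after normalization, close to a Gaussian Wigner matrix. This paper determines how large a $k\times k$ corner of $A^p$ can have such a property in total variation. For $2\le p=o(n^{2/3})$, let $k_*=n^{1/3}p^{-1/2}$ when $p$ is even, and $k_*=n^{1/2}p^{-3/4}$ when $p$ is odd. If the entries have all moments and $k/k_*\to\infty$, the corner is asymptotically singular to every Wigner matrix. If the entry law is the image of a normal law under a smooth map with bounded derivatives and $k=o(k_*)$, the corner is close to an explicit Wigner matrix. For a non-Gaussian law in this second class whose first non-normal moment has order $r$, some power has an asymptotically Gaussian corner of size $k$ if and only if $k=o(n^{r/(2r+2)})$. For uniform entries this barrier is $n^{2/5}$, and odd powers of order $n^{2/15}$ reach it. The lower bounds come from counting cycles, and the upper bound from an integration by parts whose constants do not depend on the dimension.
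\end{abstract}

\section{Introduction}

Let $A$ be a real symmetric $n\times n$ Wigner matrix. The fluctuations of finitely many entries of a function of $A$ are well understood. Lytova and Pastur \cite{LP} treated Gaussian ensembles, Pizzo, Renfrew, and Soshnikov \cite{PRS} general entries, and Erd\H{o}s and Schr\"oder \cite{ES} functions of bounded variation. In these results an entry is asymptotically a multiple of the corresponding entry of $A$ plus an independent normal variable. Cipolloni, Erd\H{o}s, and Schr\"oder \cite{CES} allowed functions living on mesoscopic scales, and Erd\H{o}s and Kolupaiev \cite{EK} recently studied non-normal corrections for resolvents.

Diaconu \cite{D} considered the entries of $A^p$ with $p=n^{o(1)}$ by the method of moments. When $p\to\infty$, the contribution of the original entry fades and the limit is normal. This led her to a much stronger assertion (Theorem 2 in \cite{D}): for slowly growing even powers, the joint law of \emph{all} the normalized entries is close to that of a Gaussian Wigner matrix, in a distance which is essentially total variation. An even power is positive semidefinite, so the assertion cannot hold for the whole matrix. The question addressed here is how much of it can be saved. Up to what size is a corner of $A^p$ a Wigner matrix, and which power has the largest Gaussian corner?

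For $p=2$, the corner is essentially a Wishart matrix with $n$ degrees of freedom. With normal entries, such a matrix is Gaussian exactly when $k=o(n^{1/3})$, by theorems of Bubeck, Ding, Eldan, and R\'acz \cite{BDER} and of Jiang and Li \cite{JL}; R\'acz and Richey \cite{RR} described the transition. Bubeck and Ganguly \cite{BG} extended the threshold, up to logarithms, to log-concave entries. Brennan, Bresler, and Huang \cite{BBH} studied subsets of the entries of a Wishart matrix, where four-cycles can replace triangles as the obstruction, and De and Kunisky \cite{DK} found sharp thresholds for Wishart tensors built from normal vectors. These works concern sums of independent rank-one terms. The corners of $A^p$ with $p\ge3$ are not of this form, and no total variation threshold for them seems to be known.

The answer has three features. First, $A^p$ only feels the roughly $d=np^{-3/2}$ eigenvalues within $O(1/p)$ of the spectral edges. An even power then resembles a Wishart matrix with $d$ degrees of freedom, which triangles expose at $k\asymp d^{1/3}$. Second, in an odd power the two edges have opposite signs, triangles cancel, and independence of the entries survives up to $k\asymp d^{1/2}$. Third, an odd power retains a multiple of order $p^{-3/4}$ of the original entries. Raising $p$ therefore erases the entry law but creates dependence, and the best power balances the two effects.

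Several of the tools are borrowed. The Schur complement representation is the one used in \cite{PRS,ES}, and the cycle statistics are those of \cite{BDER,BBH}. Writing the entries as smooth functions of normal variables follows Chatterjee \cite{Ch}. Repeated Gaussian integration by parts is in the spirit of Nourdin and Peccati \cite{NP}, and the smoothing step in that of Bally, Caramellino, and Poly \cite{BCP}. The main difficulty is that the dimension grows, and that for odd $p$ the nonlinear part of the Schur complement can be large in norm below the threshold. It must be removed by cancellation.

\section{Main Results}

Throughout, $W=(a_{ij})_{1\le i,j\le n}$ is symmetric, $(a_{ij})_{i\le j}$ are i.i.d.\ with a law not depending on $n$, and $A=W/\sqrt n$. Two hypotheses are used. The first is
\begin{equation}\tag{H1}
\E[a_{11}]=0,\qquad \E[a_{11}^2]=1,\qquad \E[|a_{11}|^q]<\infty\quad\text{for all }q\ge1.
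\end{equation}
The second, with $\xi$ standard normal, is
\begin{equation}\tag{H2}
\text{(H1) holds and } a_{11}\overset{d}{=}\phi(\xi),\text{ where }\phi\in C^\infty(\mathbb{R})\text{ and }\|\phi^{(j)}\|_\infty<\infty\text{ for each }j\ge1.
\end{equation}
Normal and uniform laws satisfy (H2). Neither symmetry nor log-concavity is assumed.

Let $\rho$ be the semicircle law on $[-2,2]$, with moments $m_j$, so that $m_{2j}=C_j$ is the Catalan number. Write $[M]_k$ for the top left $k\times k$ corner of $M$, and set
\[
v_p=(C_p-m_p^2)^{1/2},\qquad f(x)=\frac{x^p-m_p}{v_p},\qquad \tA=\sqrt n\,f(A),\qquad F=[\tA]_k .
\]
Off the diagonal, this is the normalization of \cite{D}. Both $p$ and $k\le n$ may depend on $n$. Put
\[
d=np^{-3/2},\qquad s=\begin{cases}3,&p\text{ even},\\4,&p\text{ odd},\end{cases}\qquad
k_*=d^{1-2/s}=\begin{cases}n^{1/3}p^{-1/2},&p\text{ even},\\ n^{1/2}p^{-3/4},&p\text{ odd}.\end{cases}
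\]
The first result is the lower bound.

\begin{theorem}\label{th1}
Assume (H1) and $2\le p=o(n^{2/3})$. Let $S=S_n$ be random symmetric $k\times k$ matrices.

(a) If $k/k_*\to\infty$ and $(S_{ij})_{i<j}$ are i.i.d., with any law depending on $n$, then $\TV(F,S)\to1$.

(b) If $\liminf k/k_*>0$ and $(S_{ij})_{i<j}$ are independent, centered, and of variance one, then $\liminf\TV(F,S)>0$.
\end{theorem}

The proof uses only off-diagonal entries, and by part (a) no other centering or scaling of $A^p$ can help. The case $k=n$ shows that Theorem 2 of \cite{D} does not hold as stated: its test functions are supported in a ball, but when $p\to\infty$ this ball carries almost all the mass of both laws.

The threshold is attained. Define
\[
\alpha_p=\int xf\,d\rho,\qquad \beta_p=\int(x^2-1)f\,d\rho,\qquad \kappa=\E[a_{11}^4]-3 .
\]
For even $p$, $\alpha_p=0$. For odd $p$, $\beta_p=0$ and $\alpha_p\asymp p^{-3/4}$. Let $N_k$ be a symmetric $k\times k$ matrix, independent of $W$, with independent centered normal entries of variance $1-\alpha_p^2$ above the diagonal and $2(1-\alpha_p^2)+\kappa\beta_p^2$ on it.

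\begin{theorem}\label{th2}
Assume (H2), $2\le p=o(n^{2/3})$, and $k=o(k_*)$. Then
\[
\TV\Big(\big([W]_k,F\big),\ \big([W]_k,\ \alpha_p[W]_k+N_k\big)\Big)\to0 .
\]
\end{theorem}

Together with Theorem \ref{th1}(b), this shows that under (H2), $\TV(F,\alpha_p[W]_k+N_k)\to0$ \emph{if and only if} $k=o(k_*)$. For fixed $p$ and $k$ the limit agrees with \cite{PRS,ES}, and $p=2$ recovers the Wishart threshold. Some regularity is needed, since $F$ is discrete when $a_{11}$ is, although (H2) is not claimed to be minimal.

Consider next Gaussianity. Let $Z_k(v)$ be symmetric with independent centered normal entries, of variance $1$ above the diagonal and $v$ on it, and set
\[
\mathcal D(n,p,k)=\inf_{v>0}\TV\big(F,Z_k(v)\big).
\]
When $a_{11}$ is not normal, let $r\ge3$ be the least integer with $\E[a_{11}^r]\ne\E[\xi^r]$.

\begin{theorem}\label{th3}
Assume (H2), $a_{11}$ not normal, and $k\ge2$.

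(a) Let $2\le p=o(n^{2/3})$. Put $k_G=k_*$ for even $p$, and $k_G=\min(k_*,p^{3r/4})$ for odd $p$. Then $\mathcal D(n,p,k)\to0$ if and only if $k=o(k_G)$, and $\mathcal D(n,p,k)\to1$ if $k/k_G\to\infty$.

(b) The quantity $\inf_{p\ge1}\mathcal D(n,p,k)$ tends to $0$ if and only if $k=o(n^{r/(2r+2)})$, and in this case any odd $p\asymp n^{2/(3r+3)}$ gives $\mathcal D(n,p,k)\to0$. It tends to $1$ if $k/n^{r/(2r+2)}\to\infty$.
\end{theorem}

The barrier is $n^{3/8}$ for skewed entries, and $n^{2/5}$ for symmetric entries with $\kappa\ne0$. It is a limitation of powers and not of polynomials. Since $v_3=\sqrt5$ and $\alpha_3=2/\sqrt5$, Theorem \ref{th2} with $p=3$ gives a cubic that does better than every power.

\begin{corollary}
Under (H2), $\TV\big(\sqrt n\,[A^3-2A]_k,\ Z_k(2)\big)\to0$ whenever $k=o(n^{1/2})$.
\end{corollary}

Section \ref{secR} collects resolvent estimates. Sections \ref{secC}, \ref{secT}, and \ref{secG} prove Theorems \ref{th1}, \ref{th2}, and \ref{th3}, respectively, and the Appendix lists elementary facts about $f$.

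In what follows, $|\cdot|$ is the Euclidean (Hilbert--Schmidt) norm, $\|\cdot\|$ the operator norm, $\|T\|_q=(\E|T|^q)^{1/q}$, and $\chi$ an indicator. For a random variable $V\ge0$, $V\lesssim x$ means that $\|V\|_q\le C(q)x$ for every $q\ge1$. Constants may depend on the entry law, but not on $n,p,k$, and $n$ is large. By passing to subsequences, the parity of $p$ is taken to be constant.

\section{Resolvents}\label{secR}

This section assumes (H1) and $2\le p=o(n^{2/3})$, so that $d\to\infty$. It controls the spectrum on the scale $1/p$ without logarithmic losses (subsection \ref{ssR1}), and then expresses $F$ through quadratic forms (subsection \ref{ssR2}).

\subsection{Regular Spectra}\label{ssR1}

Each $z\notin[-2,2]$ equals $w+w^{-1}$ for a unique $|w|>1$, and $g=g(z):=\int(z-x)^{-1}d\rho(x)=w^{-1}$. If $U_0=1$, $U_1=x$, $U_2=x^2-1,\dots$ are the orthonormal polynomials of $\rho$, then
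\begin{equation}\label{cheb}
\frac1{z-x}=\sum_{j\ge0}U_j(x)g^{j+1},\qquad \int\frac{d\rho(x)}{|z-x|^2}=\frac1{|w|^2-1}.
\end{equation}
Let $R_j=1+jp^{-1/2}$ and $\Omega_j=\{z:|w|\ge R_j\}$, and let $\gamma$ be the ellipse $\partial\Omega_4$, oriented counterclockwise. Since $|z-z'|=|w-w'|\,|1-(ww')^{-1}|$, the set $\Omega_{j+1}$ is at distance at least $1/(2p)$ from the complement of $\Omega_j$. The interval $\mathbb{R}\setminus\Omega_1$ has endpoints $\pm(2+\theta/p)$ with $\frac12<\theta<1$.

For a real symmetric matrix $B$ of size at most $n$, put $\Delta_B(z)=\frac1n\tr(z-B)^{-1}-g(z)$. Call $B$ \emph{$\eta$-regular} if it has no eigenvalue in $\Omega_1$ and $\sup_{\Omega_3}|\Delta_B|\le\eta p/n$. By eigenvalue interlacing,
\begin{equation}\label{interlace}
\text{deleting $k$ rows and the same columns of an $\eta$-regular matrix leaves an $(\eta+Ck)$-regular one.}
\end{equation}
Indeed, the eigenvalue counting functions differ by at most $k$, and for $z\in\Omega_3$ the function $x\mapsto(z-x)^{-1}$ has supremum and total variation $O(p)$ on $\mathbb{R}\setminus\Omega_1$.

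Two published results are used. The first is that $n^{2/3}(\|A\|-2)$ is tight, a consequence of edge universality \cite{LY}. The second is the optimal local law of G\"otze, Naumov, and Tikhomirov (\cite[Theorem 1.1]{GNT}, restated as (1.6) in \cite{GNTT}): for some constants $C,A_0$,
\begin{equation}\label{local}
\|\im\Delta_A(x+iy)\|_2\le \frac{C}{ny},\qquad |x|\le3,\quad A_0/n\le y\le3 .
\end{equation}
This extends to $0<y<A_0/n$, because $|g|\le1$ and $y\,|\im\tr(x+iy-A)^{-1}|$ increases with $y$.

\begin{lemma}\label{lemreg}
Uniformly in $\eta>0$, $\Pp(A\text{ is not $\eta$-regular})\le C\eta^{-2}+o(1)$.
\end{lemma}

\begin{proof}
By tightness, the event $\mathcal E_0$ that $A$ has no eigenvalue in $\Omega_1$ has probability $1-o(1)$. On it, view $\Delta=\Delta_A$ as a function of $w$, so that $\Delta=\sum_{j\ge1}c_jw^{-j}$ for $|w|\ge R_1$, with real $c_j$. Then $c_jR_1^{-j}=-\frac2\pi\int_0^\pi\im\Delta(R_1e^{i\theta})\sin(j\theta)\,d\theta$. Summing over $j$ gives, for $|w|=R_2$ and $y=R_1/w$,
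\[
\Delta(w)=-\frac2\pi\int_0^\pi\frac{y\sin\theta\ \im\Delta(R_1e^{i\theta})}{(1-ye^{i\theta})(1-ye^{-i\theta})}\,d\theta .
\]
On $\partial\Omega_1$ and $\partial\Omega_2$, $|\im z|\ge p^{-1/2}|\sin\theta|$. Hence (\ref{local}) and the Cauchy--Schwarz inequality give $\|\Delta(w)\chi_{\mathcal E_0}\|_2\le C\sqrt p\,n^{-1}(1-|y|^2)^{-1}\le Cp/n$. Use this bound and (\ref{local}) in Parseval's identity on $|w|=R_2$:
\[
\E\Big[\chi_{\mathcal E_0}\sum_jc_j^2R_2^{-2j}\Big]\le \frac C{n^2}\int_0^\pi\min\Big(p^2,\frac p{\sin^2\theta}\Big)d\theta\le\frac{Cp^{3/2}}{n^2}.
\]
Finally, $\sup_{\Omega_3}|\Delta|^2\le\sum_j(R_2/R_3)^{2j}\cdot\sum_jc_j^2R_2^{-2j}$, and the first factor is $O(\sqrt p)$. Markov's inequality concludes.
\end{proof}

\subsection{Schur Complements}\label{ssR2}

Write
\[
A=\begin{pmatrix}[W]_k/\sqrt n&X^T/\sqrt n\\X/\sqrt n&B\end{pmatrix},\qquad X=(x_1,\dots,x_k),\qquad Q(M)=X^TMX-(\tr M)I,
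\]
and introduce $\sigma=p^{1/4}n^{-1/2}\le d^{-1/2}$ together with
\[
M_z=\frac{(z-B)^{-1}}{n\sigma},\qquad\epsilon_z=\frac{\Delta_B(z)}\sigma,\qquad Y_z=p^{-1/4}[W]_k+Q(M_z)+\epsilon_zI .
\]
Let $d\nu=p^{1/4}z^p\,dz/(2\pi i\,v_p)$ on $\gamma$. By (\ref{A1}) and (\ref{A2}), $\nu$ has bounded total variation. If $A$ and $B$ have no eigenvalue in $\Omega_4$, then $z-g=1/g$, Schur's formula, and Cauchy's formula give
\begin{equation}\label{schur}
G_z:=[(z-A)^{-1}]_k=g\,(I-\sigma gY_z)^{-1},\qquad F=\sigma^{-1}\int(G_z-gI)\,d\nu .
\end{equation}
Call a complex symmetric matrix $M$ \emph{flat} if $|M|\le C$ and $\|M\|\le Cd^{-1/2}$.

\begin{lemma}\label{lemdet}
Let $B$ be $\eta$-regular with $\eta\le d$. For $z,z_1,z_2,z_3\in\Omega_4$, $M_z$ is flat, $|\epsilon_z|\le\eta d^{-1/2}$, and
\begin{equation}\label{traces}
\Big|\tr(M_{z_1}\cdots M_{z_j})-\frac n{(n\sigma)^j}\int\frac{d\rho(x)}{(z_1-x)\cdots(z_j-x)}\Big|\le C\eta d^{-j/2},\qquad j=2,3 .
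\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\|M_z\|$ and $\epsilon_z$ follow from $p/(n\sigma)=d^{-1/2}$. The left side of (\ref{traces}) is $n(n\sigma)^{-j}$ times the modulus of a divided difference of $\Delta_B$ of order $j-1$. This divided difference is at most $Cp^{j-1}\sup_{\Omega_3}|\Delta_B|$: use Cauchy's formula when the points lie within $1/(4p)$ of each other, and otherwise the recursive definition with a distant pair. Taking $(z_1,z_2)=(z,\bar z)$ and using (\ref{cheb}) bounds $|M_z|$.
\end{proof}

Let $\mathcal E$ be the event that $A$ is $\sqrt d$-regular. It depends only on the spectrum, and $\Pp(\mathcal E)\to1$. Write $V=O_{\mathcal E}(x)$ when $|V|\chi_{\mathcal E}\lesssim x$.

\begin{lemma}\label{lement}
Let $\vartheta_j=n^{1-j/2}\int f^jd\rho$. Uniformly in $z\in\Omega_4$, in $b,b'\le n$, and in $1\le j\le4$,
\begin{equation}\label{entries}
(z-A)^{-1}_{bb'}=g\chi_{b=b'}+O_{\mathcal E}(\sigma),\qquad n^{1-j}(\tA^j)_{bb'}=\vartheta_j\chi_{b=b'}+O_{\mathcal E}(d^{(1-j)/2}).
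\end{equation}
\end{lemma}

\begin{proof}
By exchangeability, take $k=2$ and $b,b'\le2$. On $\mathcal E$, $\|G_z\|\le2p$, and $B$ is $(\sqrt d+C)$-regular by (\ref{interlace}). Conditionally on any such $B$, $\|Y_z\|\lesssim1$, by Lemma \ref{lemdet} and the moment inequality $|Q(M)_{ij}|\lesssim|M|$ for quadratic forms (\cite[Lemma B.26]{BS}). The first claim follows from $\sigma^2p=1/d$ and
\[
G_z-gI=\sigma g^2Y_z+\sigma^2g^3Y_z^2+\sigma^3g^3Y_z^3G_z .
\]
For the second, expand $f^j$ in the powers $z^{lp}$, $0\le l\le j$, and integrate the first claim over $\gamma$. The constant term contributes no error. By (\ref{A1}) and (\ref{A2}), the others contribute $O_{\mathcal E}(n^{1-j/2}\sigma p^{3j/4-1})=O_{\mathcal E}(d^{(1-j)/2})$.
\end{proof}

\section{Cycle Counts}\label{secC}

This section proves Theorem \ref{th1}. The test statistic is a sum over cycles of length $s$. Subsection \ref{ssC1} analyzes it for $F$, and subsection \ref{ssC2} for $S$.

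Fix $\lambda>0$ such that $\ell:=\lambda k_*\le k/2$ for large $n$. In part (a) every $\lambda$ is allowed, and in part (b) some $\lambda$ is. Let $k'$ be an independent binomial variable with parameters $(n,\ell/n)$. The event $\mathcal K=\{\ell/2\le k'\le2\ell\}$ has probability $1-o(1)$. Define
\[
T(S)=\ell^{-s/2}\sum_{i_1,\dots,i_s\le k'\text{ distinct}}S_{i_1i_2}S_{i_2i_3}\cdots S_{i_si_1}.
\]
On $\mathcal K$, $T(F)=T(\tA)$. Adjoining the independent variable $k'$ does not change total variation distances.

\subsection{Mean and Variance}\label{ssC1}

Put $\vartheta=\vartheta_3$ if $s=3$, and $\vartheta=\vartheta_4-2/n$ if $s=4$. By (\ref{A3}), $\vartheta\asymp d^{1-s/2}$, so that $t_n:=\ell^{s/2}\vartheta\asymp\lambda^{s/2}$.

\begin{lemma}\label{lemcyc}
$\E[(T(\tA)-t_n)\chi_{\mathcal E}]\to0$, and $\limsup\E[(T(\tA)-t_n)^2\chi_{\mathcal E}]\le C$ with $C$ independent of $\lambda$.
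\end{lemma}

\begin{proof}
By exchangeability, $\{1,\dots,k'\}$ can be replaced with $\{i:\zeta_i=1\}$, where $\zeta_1,\dots,\zeta_n$ are independent Bernoulli variables of mean $\ell/n$. For $J\subset\{1,\dots,s\}$, let $H_J(i_J)$ be the average of $\chi_{i_1,\dots,i_s\text{ distinct}}\,\tA_{i_1i_2}\cdots\tA_{i_si_1}$ over the indices outside $J$. Then
\[
T=\ell^{-s/2}\sum_J\ell^{s-|J|}\sum_{i_J}H_J(i_J)\prod_{j\in J}\Big(\zeta_{i_j}-\frac\ell n\Big),
\]
whereby
\begin{equation}\label{hoeff}
\E[T|A]=\ell^{s/2}H_\emptyset,\qquad\Var(T|A)\le C\sum_{J\ne\emptyset}\ell^{s-|J|}\,n^{-|J|}\sum_{i_J}H_J(i_J)^2 .
\end{equation}
All entries of $\tA$ are $O_{\mathcal E}(1)$. Thus, for distinct $i_J$, dropping the indicator changes $H_J$ by $O_{\mathcal E}(1/n)$. For $J\neq\emptyset$, what remains is a product of $|J|$ entries $n^{1-j}(\tA^j)_{bb'}$, with exponents $j$ adding up to $s$. These entries are off-diagonal unless $|J|=1$. By (\ref{entries}), $H_J=O_{\mathcal E}(d^{(|J|-s)/2})$ for $|J|\ge2$, and $H_J=O_{\mathcal E}(d^{1-s/2})$ for $|J|=1$. Consequently,
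\[
\E[\Var(T|A)\chi_{\mathcal E}]\le C\big(1+\ell/d+\ell^2/d^2+\ell^{s-1}d^{2-s}\big)=C+o(1).
\]

It remains to compute $H_\emptyset$. Without the indicator it equals $n^{-s}\tr\tA^s=\vartheta_s+O_{\mathcal E}(d^{(1-s)/2})$. For $s=3$, the correction is $O_{\mathcal E}(1/n)$. For $s=4$, use inclusion--exclusion and (\ref{entries}). Each of the two coincidences of opposite indices contributes
\[
n^{-4}\sum_b(\tA^2)_{bb}^2=n^{-1}+O_{\mathcal E}(n^{-1}d^{-1/2}).
\]
A coincidence of adjacent indices contributes $n^{-4}\sum_b\tA_{bb}(\tA^3)_{bb}=O_{\mathcal E}(n^{-1}d^{-1/2})$, and multiple coincidences contribute $O_{\mathcal E}(n^{-2})$. In both cases, $\E[T|A]=t_n+O_{\mathcal E}(\lambda^{s/2}d^{-1/2})$.
\end{proof}

\subsection{Separation}\label{ssC2}

\emph{Part (b).} Here $T(S)\chi_{\mathcal K}$ has mean zero and bounded second moment. Suppose $\TV(F,S)\to0$ along a subsequence. Then $S$ and $A$ can be coupled so that $T(S)\chi_{\mathcal K}=T(\tA)\chi_{\mathcal E}$ with probability $1-o(1)$. Both variables are bounded in $L^2$, so their means differ by $o(1)$. By Lemma \ref{lemcyc}, this contradicts $t_n\asymp\lambda^{s/2}$.

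\medskip
\emph{Part (a).} For $K\ge1$, let $\mathcal G(S)$ be the event that $\mathcal K$ holds and
\[
\Big|\sum_{i<j\le k'}S_{ij}\Big|\le K\ell^{3/2},\qquad\sum_{i<j\le k'}S_{ij}^8\le K\ell^2 .
\]
Then $\limsup\Pp(\mathcal G(F)^c)\le C/K$. For the second sum, this is Markov's inequality and (\ref{entries}). For the first, use the expansion behind (\ref{hoeff}) with an edge in place of a cycle. On $\mathcal E$, the conditional mean is at most $C\ell^2\|\tA\|/n\le C\ell^2d^{-1/2}=o(\ell^{3/2})$, and the conditional variance is $O_{\mathcal E}(\ell^3)$.

Now condition on $k'$ and on the multiset of the $m=\binom{k'}2$ entries $(S_{ij})_{i<j\le k'}$, and suppose $\mathcal G(S)$ holds. These entries are placed in uniformly random order. Consider a monomial of degree at most $8$ in $l$ distinct entries, of which $j$ have exponent one and the rest exponent two. By inclusion--exclusion, its expectation is a sum, over the partitions of its $l$ entries, of $O(m^{-l})$ times a product of power sums, one for each block. After normalization, a singleton of exponent one contributes at most $C(K)\ell^{-1/2}$, and a singleton of exponent two at most $C(K)$. A block of size $b\ge2$ contributes at most $C(K)m^{1-b}\le C(K)\ell^{-b}$. The expectation is therefore at most $C(K)\ell^{-j/2}$ in modulus.

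Two $s$-cycles with $j$ unshared edges in total have $s-j/2$ common edges, and hence span at most $s+j/2$ vertices. It follows that $\E[T(S)^2\chi_{\mathcal G(S)}]\le C(K)$. Testing with the event $\mathcal G\cap\{T>t_n/2\}$ and using Lemma \ref{lemcyc} gives
\[
\liminf\TV(F,S)\ge1-C/K-C(K)\lambda^{-s}.
\]
Let $\lambda\to\infty$, and then $K\to\infty$. This proves Theorem \ref{th1}.

\section{Total Variation}\label{secT}

This section proves Theorem \ref{th2}. Assume (H2) and $k=o(k_*)$. In particular $k\le\sqrt d$, so that $\sigma\sqrt k\le n^{-1/4}\le d^{-1/4}$. The argument is arranged as follows:
\begin{itemize}
\item \ref{ssT1} freezes $B$ and $[W]_k$, leaving $X$ as the only randomness;
\item \ref{ssT2} and \ref{ssT3} develop the integration by parts;
\item \ref{ssT4} passes to smooth test functions and truncates the expansion of (\ref{schur});
\item \ref{ssT5} removes the terms that are nonlinear in $Y_z$;
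\item \ref{ssT6} shows that the linear term is Gaussian.
\end{itemize}

\subsection{Conditioning}\label{ssT1}

Expanding (\ref{schur}) formally gives $F=\sum_{j\ge1}F_j$, where $F_j=\sigma^{j-1}\int g^{j+1}Y_z^j\,d\nu$. These matrices are real, by the symmetry $z\mapsto\bar z$. By (\ref{cheb}), $p^{-1/4}\int g^{j+1}d\nu=\int fU_j\,d\rho$ for $j\ge1$. Hence
\[
F_1=\alpha_p[W]_k+\bar\epsilon I+Q(\bar M),\qquad \bar\epsilon=\int g^2\epsilon_z\,d\nu,\qquad\bar M=\int g^2M_z\,d\nu .
\]
For odd $p$, the map $z\mapsto-z$ preserves $\nu$, and $g$ is odd; in particular,
\begin{equation}\label{parity}
\text{odd functions of $z$ have integral zero against $\nu$ when $p$ is odd.}
\end{equation}

Fix $K$, and call the pair $(B,[W]_k)$ \emph{typical} if
\begin{enumerate}
\item[(i)] $B$ is $Kk$-regular and $\|[W]_k\|\le K\sqrt k$;
\item[(ii)] $\sup_\gamma|\epsilon_z+\epsilon_{-z}|\le Kd^{-1/2}$;
\item[(iii)] $|\sum_b\bar M_{bb}^2-\beta_p^2|\le Kd^{-1/2}$.
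\end{enumerate}
The upper limit in $n$ of the probability of an atypical pair tends to $0$ as $K\to\infty$. For (i), use Lemma \ref{lemreg}, (\ref{interlace}), and the bound $\E\|[W]_k\|\le C\sqrt k$ for subgaussian entries.

For (ii) and (iii), write $B=cB'$, where $c=\sqrt{1-k/n}$ and $B'$ is a normalized Wigner matrix of size $n-k$. Note that $z/c\in\Omega_4$ for $z\in\gamma$. Lemma \ref{lemreg} for $B'$ shows that $\frac1n\tr(z-B)^{-1}$ is, uniformly on $\gamma$ and in probability, within $O(p/n)$ of the odd function $c\,g(z/c)$. This gives (ii). Next, $|g'|\le\sqrt p$ on $\Omega_4$ by (\ref{cheb}), so $|c^{-1}g(z/c)-g(z)|\le Ck\sigma^2\le C\sigma$. Lemma \ref{lement} for $B'$ then gives
\[
\sqrt n\,\bar M_{bb}=p^{-1/4}\int g^2(z-B)^{-1}_{bb}\,d\nu=\beta_p+O(n^{-1/2})
\]
in $L^2$, on an event of probability $1-o(1)$ common to all $b$. This implies (iii).

It therefore suffices to fix a typical pair and to prove, uniformly in it, that $\TV(F,\alpha_p[W]_k+N_k)\to0$. From now on $B$ and $[W]_k$ are deterministic, and constants may depend on $K$.

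By Lemma \ref{lemdet}, the matrices $M_z$ and $\bar M$ are flat. By (\ref{cheb}), the function
\[
\varphi(x):=p^{-1/4}\int\frac{g^2}{z-x}\,d\nu=\sum_{j\ge0}U_j(x)\int fU_{j+2}\,d\rho
\]
has $\int\varphi^2d\rho=1-\alpha_p^2$, and it is odd when $p$ is. Integrating (\ref{traces}), and using (ii) and (\ref{parity}), yields
\begin{equation}\label{moms}
\begin{aligned}
\tr\bar M^2&=1-\alpha_p^2+O(k/d),&\bar\epsilon&=O(kd^{-1/2})&&\text{for all }p,\\
\tr\bar M^3&=O(kd^{-3/2}),&\bar\epsilon&=O(d^{-1/2})&&\text{for odd }p .
\end{aligned}
\end{equation}

\subsection{Integration by Parts}\label{ssT2}

Write $X_{bi}=\phi(\xi_{bi})$ with independent standard normal $\xi_{bi}$, and add to this family further independent standard normal variables for later use. Let $\nabla$ be the gradient in all the variables $(\xi_e)$, and let $\delta u=\sum_e(\xi_eu_e-\partial_eu_e)$. Recall the standard facts
\[
\E[\Psi\,\delta u]=\E\langle u,\nabla\Psi\rangle,\qquad\|\delta u\|_2^2\le\|u\|_2^2+\|\nabla u\|_2^2 .
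\]
All pairings $\langle\cdot,\cdot\rangle$ are bilinear.

Call a random tensor \emph{tame} if it is a linear combination, with arbitrary deterministic tensor coefficients, of products of at most $m$ factors $v(\xi_e)$ with $v\in\mathcal V$. Here $\mathcal V$ is a finite set of smooth functions whose derivatives all grow at most polynomially, and neither $m$ nor $\mathcal V$ depends on $n,p,k$. Sums, products, $\nabla$, $\delta$, and integration in $z$ preserve tameness. Only a bounded number of these operations is performed below. In particular, $Y_z$ and each fixed $F_j$ are tame. The moment bound in the next lemma is a form of hypercontractivity (compare \cite{MOO}).

\begin{lemma}\label{lemtame}
If $T$ and $u$ are tame, then $|T|\lesssim\|T\|_2$, $\ \Var T\le\|\nabla T\|_2^2\le C\Var T$, and $\|\delta u\|_2\le C\|u\|_2$.
\end{lemma}

\begin{proof}
There is a fixed finite family of centered orthonormal functions $v_j$ such that $T$ is a combination of the orthonormal products $\prod_{e\in I}v_{j(e)}(\xi_e)$ with $|I|\le m$. On the span of the $v_j$, $\|v'\|_2\le C\|v\|_2$. So $\|\partial_eT\|_2^2$ is at most $C$ times the sum of the squared coefficients of the products involving $e$. Summing over $e$ gives $\|\nabla T\|_2^2\le C\Var T$, and with it the bound on $\delta u$. The lower bound on $\|\nabla T\|_2^2$ is the Gaussian Poincar\'e inequality.

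Next, order the variables and write $T-\E T=\sum_e\sum_jv_j(\xi_e)T_{e,j}$, where $T_{e,j}$ involves earlier variables and products of length at most $m-1$. For $q\ge2$, Burkholder's inequality in Hilbert space and Minkowski's inequality give $\|T-\E T\|_q^2\le C(q)\sum_{e,j}\|T_{e,j}\|_q^2$. Induction on $m$ completes the proof.
\end{proof}

Let $Sym(k)$ be the Euclidean space of real symmetric $k\times k$ matrices. For $\Phi$ with values in $Sym(k)$, regard $\nabla\Phi$ as the Jacobian map, and put $\Gamma_\Phi=\nabla\Phi\,\nabla\Phi^T$. Call a tame $\Phi$ \emph{nondegenerate} if $\|\Gamma_\Phi-\Sigma\|\lesssim d^{-1/5}$ for a deterministic $\Sigma$ with $cI\preceq\Sigma\preceq CI$.

Fix a smooth compactly supported function $h_0$ on $Sym(k)$ with $|h_0|\le1$. All bounds below are uniform in $h_0$. With $N_0$ an independent standard normal vector of $Sym(k)$, set
\[
h(y)=\E[h_0(y+d^{-5}N_0)] .
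\]
Then $|h|\le1$, $|h'|\le d^5$, and the derivative tensors satisfy $|h^{(j)}|\le Cd^{18}$ for $j\le3$. The next lemma shows that these large derivatives cost nothing.

\begin{lemma}\label{lemibp}
If $\Phi$ is nondegenerate, $1\le j\le3$, and $T$ is a tame element of $(\mathbb{C}^{k\times k})^{\otimes j}$, then
\[
|\E\langle T,h^{(j)}(\Phi)\rangle|\le C\|T\|_2 .
\]
\end{lemma}

\begin{proof}
By projecting and taking real and imaginary parts, assume $T\in Sym(k)^{\otimes j}$. Let $\Gamma=\Gamma_\Phi$ and $P=\Sigma^{-1}\sum_{l<90}(I-\Gamma\Sigma^{-1})^l$. Then $P$ is tame, and
\[
T=\Gamma PT+(I-\Gamma\Sigma^{-1})^{90}T,
\]
the operators acting on the first factor. The second term contributes at most $Cd^{-18}d^{18}\|T\|_2$. By the chain rule, the first contributes
\[
\E\big\langle\nabla\Phi^TPT,\ \nabla[h^{(j-1)}(\Phi)]\big\rangle=\E\langle T',h^{(j-1)}(\Phi)\rangle,\qquad T'=\delta(\nabla\Phi^TPT).
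\]
The tensor $T'$ is tame. Since $\|\nabla\Phi\|+\|P\|\lesssim1$, Lemma \ref{lemtame} gives $\|T'\|_2\le C\|T\|_4\le C\|T\|_2$. After $j$ steps, use $|h|\le1$.
\end{proof}

\subsection{Quadratic Forms}\label{ssT3}

For a smooth $v$ with $\E[v(\xi)]=0$ and bounded derivatives, the function
\[
v^\sharp(x)=\int_0^1\E\big[v'(tx+\sqrt{1-t^2}\,\xi)\big]\,dt
\]
solves $xv^\sharp-(v^\sharp)'=v$, and it is bounded together with all its derivatives. Put $\omega=\phi^\sharp$ and $\tau=\omega\phi'$, so that $\E[\tau(\xi)]=\E[\phi(\xi)^2]=1$. Put also $\tilde\omega=(\tau-1)^\sharp$ and $D_i=\diag(\tau(\xi_{bi}))_b$.

For symmetric $M$, let $u^{ij}(M)$ be the vector field supported on the variables of column $i$, with components
\[
u^{ij}_{bi}=\omega(\xi_{bi})(Mx_j)_b+\chi_{i=j}M_{bb}\,\tilde\omega(\xi_{bi}).
\]
Let $E_{il}=e_ie_l^T+e_le_i^T$, so that $\partial_{bi}Q(M')=\phi'(\xi_{bi})\sum_l(M'x_l)_bE_{il}$. Direct computation gives
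\begin{equation}\label{stein}
Q(M)_{ij}=\delta u^{ij}(M),\qquad\langle u^{ij}(M),\nabla Q(M')\rangle=\sum_l\Theta_{ijl}E_{il},
\end{equation}
where
\[
\Theta_{ijl}=x_j^TMD_iM'x_l+\chi_{i=j}\sum_bM_{bb}(\tilde\omega\phi')(\xi_{bi})(M'x_l)_b .
\]
In particular, $\sum_l\E[\Theta_{ijl}]E_{il}=\E[Q(M)_{ij}Q(M')]$. The covariance $\E[Q(M)_{ij}Q(M')_{i'j'}]$ vanishes unless $\{i,j\}=\{i',j'\}$, in which case it equals
\begin{equation}\label{cov}
\tr(MM')\quad(i\ne j),\qquad\qquad2\tr(MM')+\kappa\sum_bM_{bb}M'_{bb}\quad(i=j).
\end{equation}

\begin{lemma}\label{lemquad}
Let $M,M'$ be flat.

(a) $\|Q(M)\|\lesssim\sqrt k$ and $\|MX\|+\|\nabla Q(M)\|\lesssim1$.

(b) $\Var\Theta_{ijl}\le C/d$ for all $i,j,l$.

(c) $Q(\bar M)$ is nondegenerate, and its covariance lies between $cI$ and $CI$.
\end{lemma}

\begin{proof}
(a) Assume $M$ is real. For a unit vector $y$, $Xy$ has independent subgaussian coordinates of variance one. The Hanson--Wright inequality \cite{RV} gives
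\[
\Pp(|y^TQ(M)y|>t)\le2\exp\big(-c\min(t^2,t\sqrt d)\big).
\]
A net of $9^k$ points and $k\le d$ prove the first bound. Since $\sqrt d\,M^2$ is flat, $\|MX\|^2\le\tr M^2+\|Q(M^2)\|\lesssim1$. Lastly, $\|\nabla Q(M)\|\le2\|\phi'\|_\infty\|MX\|$.

(b) Apply the Poincar\'e inequality. In $x_j^TMD_iM'x_l$, differentiating $x_j$ gives a squared gradient at most $Cd^{-1}|M'x_l|^2$, whose mean is at most $C/d$; the same goes for $x_l$. Differentiating $D_i$ gives
\[
C\sum_b\E\big[|(Mx_j)_b|^2|(M'x_l)_b|^2\big]\le C\sum_b|Me_b|^2|M'e_b|^2\le C/d .
\]
The gradient of the second term of $\Theta_{ijl}$ has mean square at most $C\|M'\|^2\sum_b|M_{bb}|^2\le C/d$.

(c) A continuous $\phi$ cannot take only the values $\pm1$, so $\kappa>-2$. The covariance bounds follow from (\ref{cov}), (\ref{moms}), (\ref{A1}), and $\sum_b\bar M_{bb}^2\le\tr\bar M^2$. Let $\Gamma=\Gamma_{Q(\bar M)}$. By Lemma \ref{lemtame}, $\Sigma=\E[\Gamma]$ is comparable to the covariance. For $\theta\in Sym(k)$ with rows $\theta_i$,
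\[
\langle\theta,\Gamma\theta\rangle=4\sum_i\theta_i^T\Gamma^{(i)}\theta_i,\qquad\Gamma^{(i)}=X^TM^{(i)}X,\qquad M^{(i)}=\bar M\diag(\phi'(\xi_{bi})^2)_b\,\bar M .
\]
Thus $\|\Gamma-\Sigma\|\le4\max_i\|\Gamma^{(i)}-\E\Gamma^{(i)}\|$. As in (b), the entries of $\Gamma^{(i)}$ have variance at most $C/d$, and so does $\tr M^{(i)}$. Row and column $i$ of $\Gamma^{(i)}-\E\Gamma^{(i)}$ therefore have norm $\lesssim\sqrt{k/d}$. For the remaining block, condition on column $i$ of $(\xi_{bi})$ and apply (a) to the flat matrix $\sqrt d\,M^{(i)}$. Altogether, $\|\Gamma^{(i)}-\E\Gamma^{(i)}\|\lesssim\sqrt{k/d}\le d^{-1/4}$. The maximum over $i$ costs a factor $k^{1/q}$ in $L^q$, and $q$ can be taken large.
\end{proof}

Part (a) and Lemma \ref{lemdet} give $\|Y_z\|\lesssim\sqrt k$ and $\|\nabla Y_z\|\lesssim1$. Hence, for fixed $j\ge2$,
\begin{equation}\label{Fj}
|F_j|\lesssim k(\sigma\sqrt k)^{j-1},\qquad\|\nabla F_j\|\lesssim(\sigma\sqrt k)^{j-1}\le d^{-1/4}.
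\end{equation}
By part (c), the matrices $\Phi_t=F_1+t\sum_{2\le j\le24}F_j$ are therefore nondegenerate, uniformly in $t\in[0,1]$.

\subsection{Smoothing}\label{ssT4}

\begin{lemma}\label{lemsmooth}
$\E[h_0(F)]-\E[h(\Phi_1)]\to0$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sigma\sup_\gamma\|Y_z\|$. For each $z$, $\sigma\|Y_z\|\lesssim n^{-1/4}$, while along $\gamma$ the derivative of $\sigma Y_z$ has norm at most $Cp^2(1+\|X\|^2/n)\lesssim p^2$. A grid of $n^3$ points gives $\Lambda\lesssim n^{-1/5}$.

On $\{\Lambda<1/2\}$, the maximum principle shows that $I-\sigma gY_z$ is invertible throughout $\Omega_4$. So $A$ has no eigenvalue there, and (\ref{schur}) reads
\[
F=\int g^2Y_z(I-\sigma gY_z)^{-1}d\nu .
\]
This formula has three consequences on that event. First, $|F-\Phi_1|\lesssim k(\sigma\sqrt k)^{24}\le d^{-11/2}$, and hence $\E[h(F)]-\E[h(\Phi_1)]\to0$. Second,
\[
\|\nabla F-\nabla Q(\bar M)\|\le C\Lambda\int\|\nabla Y_z\|\,d|\nu| .
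\]
Thus, for some $c_0>0$, with probability $1-o(1)$ both $\Lambda\le1/4$ and $\Gamma_F\succeq2c_0I$. Third, by Lemma \ref{lemtame},
\[
|\nabla F|+|\nabla^2F|\le\mathcal R:=C\int\big(1+|\nabla Y_z|^2+|\nabla^2Y_z|\big)\,d|\nu|\lesssim k^2 .
\]

Let $\psi=\psi_1(\Lambda)\,\psi_2(\lambda_{\min}(\Gamma_F))$, where $\psi_1,\psi_2$ are fixed Lipschitz functions with values in $[0,1]$. Take $\psi_1=1$ on $[0,\frac14]$ and $\psi_1=0$ on $[\frac13,\infty)$; take $\psi_2=0$ on $[0,c_0]$ and $\psi_2=1$ on $[2c_0,\infty)$. Then $\Pp(\psi\ne1)\to0$. Since $|\nabla\Lambda|\le C\|X\|\lesssim\sqrt n$, and $\Pp(\Lambda\ge1/4)$ decays faster than any power of $n$, $\|\nabla\psi\|_2\le C+C\|\mathcal R^2\|_2\le Ck^4$.

For $y\in Sym(k)$, the field $u=\psi\,\nabla F^T\Gamma_F^{-1}y$ satisfies $|u|\le C|y|$ and $|\nabla u|\le C(|\nabla\psi|+\mathcal R^3)|y|$. Therefore
\[
\big|\E[\psi\,(h_0(F+y)-h_0(F))]\big|=\Big|\int_0^1\E[h_0(F+ty)\,\delta u]\,dt\Big|\le Ck^6|y| .
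\]
Averaging over $y=d^{-5}N_0$ gives $|\E[h(F)]-\E[h_0(F)]|\le2\Pp(\psi\ne1)+Ck^7d^{-5}\to0$.
\end{proof}

\subsection{Nonlinear Terms}\label{ssT5}

\begin{lemma}\label{lemnonlin}
$\E[h(\Phi_1)]-\E[h(F_1)]\to0$.
\end{lemma}

\begin{proof}
The derivative of $\E[h(\Phi_t)]$ in $t$ is $\sum_{2\le j\le24}\E\langle F_j,h'(\Phi_t)\rangle$. By Lemma \ref{lemibp} and (\ref{Fj}), the terms with $j\ge3$ are $O(k^2/d)$, and the term with $j=2$ is $O(k^{3/2}d^{-1/2})$. This settles even $p$.

Let $p$ be odd. Write $Y^\pm=(Y_z\pm Y_{-z})/2$, and define $M^\pm$ and $\epsilon^\pm$ in the same way. By (\ref{parity}),
\[
F_2=\sigma\int g^3(Y^+Y^-+Y^-Y^+)\,d\nu,\qquad Y^-=Q(M^-)+\epsilon^-I .
\]
As $\sigma\le d^{-1/2}$ and $k=o(\sqrt d)$, it suffices to show that, uniformly in $z\in\gamma$ and $t\in[0,1]$,
\begin{equation}\label{goal}
\big|\E\tr\big(Y^-Y^+h'(\Phi_t)\big)\big|\le C(k^2d^{-1/2}+k).
\end{equation}
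By Lemma \ref{lemibp}, the term $\epsilon^-I$ contributes at most $C|\epsilon^-|\,\|Y^+\|_2\le Ck^2d^{-1/2}$.

For the term $Q(M^-)$, the point is that it is almost uncorrelated with both $Y^+$ and $\Phi_t$. Writing $\partial^{ij}=\langle u^{ij}(M^-),\nabla\rangle$, the precise claim is
\begin{equation}\label{decor}
\sum_{i,j}\|\partial^{ij}\Psi\|_2^2\le C(k^3/d+k)\qquad\text{for }\Psi\in\{Y^+,\Phi_t\}.
\end{equation}
To prove it, note that $M_z^-$ is an even function of $B$ and $M_{z'}^+$ is an odd one. Since $\rho$ is symmetric, (\ref{traces}) gives $\tr(M^-_zM^+_{z'})=O(k/d)$. As $\bar M=\int g^2M_z^+d\nu$, also $\tr(M^-\bar M)=O(k/d)$. For $M'\in\{M^+,\bar M\}$, the relations (\ref{stein}) and (\ref{cov}) and Lemma \ref{lemquad}(b) now give
\[
\sum_{i,j}\|\partial^{ij}Q(M')\|_2^2\le C\big(k^3/d+k^2(k/d)^2+k\big).
\]
The three terms come from the fluctuations, the means with $i\ne j$, and the means with $i=j$. For the remaining parts $F_l$ of $\Phi_t$, $l\ge2$, the definition of $u^{ij}$ gives
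\[
\sum_{i,j}|\partial^{ij}F_l|^2\le C(1+\|M^-X\|^2)\,|\nabla F_l|^2 ,
\]
and $|\nabla F_l|\lesssim\|F_l\|_2\le Ck^{3/2}d^{-1/2}$ by Lemma \ref{lemtame}. This proves (\ref{decor}).

Integrating by parts with (\ref{stein}),
\[
\E\sum_{i,j}Q(M^-)_{ij}\big(Y^+h'(\Phi_t)\big)_{ji}=\E\langle T_1,h'(\Phi_t)\rangle+\E\langle T_2,h''(\Phi_t)\rangle,
\]
where
\[
T_1=\sum_{i,j,l}(\partial^{ij}Y^+)_{jl}\,e_le_i^T,\qquad T_2=\sum_{i,j,l}Y^+_{jl}\;e_le_i^T\otimes\partial^{ij}\Phi_t .
\]
These tensors satisfy $|T_1|^2\le k\sum_{i,j}|\partial^{ij}Y^+|^2$ and $|T_2|^2\le\|Y^+\|^2\sum_{i,j}|\partial^{ij}\Phi_t|^2$. By (\ref{decor}), Lemma \ref{lemtame}, and $\|Y^+\|\lesssim\sqrt k$, both have $L^2$ norm at most $C(k^2d^{-1/2}+k)$. Lemma \ref{lemibp} gives (\ref{goal}).
\end{proof}

\subsection{The Linear Term}\label{ssT6}

Let $N'$ be a centered Gaussian matrix with the covariance of $Q(\bar M)$, built from the additional normal variables. Set
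\[
\Psi_t=\alpha_p[W]_k+\bar\epsilon I+\sqrt t\,Q(\bar M)+\sqrt{1-t}\,N' .
\]
Then $\Psi_1=F_1$. By Lemma \ref{lemquad}(c), $\Psi_t$ is nondegenerate, uniformly in $t\in[0,1]$. Using (\ref{stein}) with $M=M'=\bar M$,
\begin{equation}\label{interp}
\frac{d}{dt}\E[h(\Psi_t)]=\frac12\sum_{i,j,l}\E\big[(\Theta_{ijl}-\E\Theta_{ijl})\,\langle e_ie_j^T\otimes E_{il},\,h''(\Psi_t)\rangle\big].
\end{equation}
The tensors $e_ie_j^T\otimes E_{il}$ are pairwise orthogonal and have bounded norms. Lemmas \ref{lemibp} and \ref{lemquad}(b) therefore bound (\ref{interp}) by $Ck^{3/2}d^{-1/2}$, which is $o(1)$ for even $p$.

For odd $p$, the same reasoning bounds by $Ckd^{-1/2}$ the contribution of the $O(k^2)$ triples with a repeated index. For distinct $i,j,l$, $\Theta_{ijl}=x_j^Ty$, where $y=\bar MD_i\bar Mx_l$ does not depend on column $j$. Thus $\Theta_{ijl}$ is centered, and it equals $\delta u$ for the field supported on column $j$ with $u_{bj}=\omega(\xi_{bj})y_b$. A second integration by parts turns the sum over these triples into $\frac{\sqrt t}2\,\E\langle T,h'''(\Psi_t)\rangle$, with
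\[
T=\sum_{i,j,l\text{ distinct}}\ \sum_{m\le k}\Xi_{ijlm}\;e_ie_j^T\otimes E_{il}\otimes E_{jm},\qquad\Xi_{ijlm}=x_l^T\bar MD_i\bar MD_j\bar Mx_m .
\]
If $m\ne l$, integrating out $x_l$ gives $\E[\Xi_{ijlm}^2]\le Cd^{-2}\E|\bar Mx_m|^2\le Cd^{-2}$. If $m=l$, then $\E[\Xi_{ijll}]=\tr\bar M^3$, because $D_i$ and $D_j$ are independent with mean $I$. Moreover, $\Var\Xi_{ijll}\le Cd^{-2}$ by the Poincar\'e inequality. Indeed, differentiating $x_l$ gives at most $Cd^{-2}\E|\bar Mx_l|^2$, while differentiating $D_j$ gives at most
\[
C\sum_b\E\big[|\bar MD_i\bar Me_b|^2\big]\,|\bar Me_b|^2\le Cd^{-2},
\]
and $D_i$ is handled in the same way. By orthogonality and (\ref{moms}),
\[
\|T\|_2^2\le C\big(k^4d^{-2}+k^3(\tr\bar M^3)^2\big)\le Ck^4d^{-2}.
\]
By Lemma \ref{lemibp}, (\ref{interp}) is $o(1)$ for odd $p$ as well.

Together with Lemmas \ref{lemsmooth} and \ref{lemnonlin}, and since $h_0$ is arbitrary, this proves
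\[
\TV\big(F,\ \alpha_p[W]_k+\bar\epsilon I+N'+d^{-5}N_0\big)\to0 .
\]
Both $\bar\epsilon I+N'+d^{-5}N_0$ and $N_k$ have independent normal entries, with variances bounded below. By (\ref{cov}), (\ref{moms}), and (iii), these variances differ by $O(k/d)$ off the diagonal, and by $O(d^{-1/2})$ on it. The relative entropy of the two laws is thus at most $C(k^4/d^2+k/d+k\bar\epsilon^2)$, which tends to $0$ for either parity by (\ref{moms}). Pinsker's inequality completes the proof of Theorem \ref{th2}.

\section{Gaussian Corners}\label{secG}

This section deduces Theorem \ref{th3}. It begins with the distance from $\alpha_p[W]_k+N_k$ to a Gaussian matrix.

For $0<\alpha\le1$, let $y=\alpha a_{11}+\sqrt{1-\alpha^2}\,\xi$, with $\xi$ independent of $a_{11}$. The Hermite polynomials $\mathrm{He}_j(x)=\E[(x+i\xi)^j]$ satisfy $\E[\mathrm{He}_j(y)]=\alpha^j\,\E[\mathrm{He}_j(a_{11})]$. The last expectation vanishes for $1\le j<r$ and not for $j=r$. It is at most $C^j\sqrt{j!}$ in modulus, since $a_{11}$ is subgaussian.

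For small $\alpha$, the chi-squared divergence of $y$ from $\xi$ is therefore $\sum_{j\ge r}(\E[\mathrm{He}_j(y)])^2/j!\le C\alpha^{2r}$. For odd $p$, the standardized diagonal entries of $\alpha_p[W]_k+N_k$ have the same form as $y$, with some $\alpha\le\alpha_p$. By tensorization,
\begin{equation}\label{up}
\inf_v\TV\big(\alpha_p[W]_k+N_k,\ Z_k(v)\big)\to0\qquad\text{if }k\alpha_p^r\to0 .
\end{equation}
Conversely, $\mathrm{He}_r$ has bounded second moment under the laws of $y$ and $\xi$, and its two means differ by at least $c\alpha^r$. By the Cauchy--Schwarz inequality, the Hellinger distance between these laws is at least $c\alpha^r$. Multiplying the Hellinger affinities of the off-diagonal entries gives, for $k\ge2$,
\begin{equation}\label{down}
\inf_v\TV\big(\alpha_p[W]_k+N_k,\ Z_k(v)\big)\ge1-\exp(-ck^2\alpha_p^{2r}).
\end{equation}
This includes $p=1$, where $\alpha_1=1$, $N_k=0$, and $F=[W]_k$.

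\medskip
\emph{Part (a).} If $k=o(k_G)$, use Theorem \ref{th2} and (\ref{up}). Otherwise, pass to a subsequence along which $k/k_G$ is bounded below and $k/k_*$ has a limit in $[0,\infty]$. If this limit is positive, Theorem \ref{th1}(b) keeps $\mathcal D$ away from $0$. If it is zero, then $p$ is odd and $k\alpha_p^r$ is bounded below, so Theorem \ref{th2} and (\ref{down}) do the same.

Suppose now $k/k_G\to\infty$. Along subsequences with $k/k_*\to\infty$, apply Theorem \ref{th1}(a). Along those with $k=O(k_*)$, $p$ is odd and $p^{3r/4}=o(k)$. Choose $k_1=o(k)$ with $k_1/p^{3r/4}\to\infty$. Theorem \ref{th2} and (\ref{down}) then give $\mathcal D(n,p,k)\ge\mathcal D(n,p,k_1)\to1$.

\medskip
\emph{Part (b).} For odd $p$,
\[
k_G\le k_*^{r/(r+1)}\,(p^{3r/4})^{1/(r+1)}=n^{r/(2r+2)},
\]
and the two sides are comparable when $p\asymp n^{2/(3r+3)}$. For even $p$, $k_G\le n^{1/3}$, whereas $r/(2r+2)\ge3/8$. Part (a) thus gives the claim for the infimum over $2\le p\le n^{3/5}$. It remains to show that $\mathcal D(n,p,k)\to1$ when $k\ge cn^{3/8}$ and either $p=1$ or $p>n^{3/5}$. The first case follows from (\ref{down}).

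For the second, apply (\ref{local}) at $\pm2+in^{-1/2}$, where $|\im g|\le Cn^{-1/4}$. Together with the tightness of $n^{2/3}(\|A\|-2)$, this shows that with probability $1-o(1)$ at most $n^{3/10}$ eigenvalues of $A$ exceed $2-n^{-1/2}$ in modulus. The other eigenvalues contribute to $\sqrt n\,A^p/v_p$ a matrix of norm at most
\[
C\sqrt n\,p^{3/4}e^{-p/(2\sqrt n)}\le1,
\]
uniformly in $p>n^{3/5}$. Hence a fixed $\lfloor k/2\rfloor\times\lfloor k/2\rfloor$ block of $F$ lying above the diagonal has at most $n^{3/10}$ singular values larger than $1$. The same block of $Z_k(v)$ has independent standard normal entries. By the quarter-circle law, it has at least $k/4$ such singular values with probability $1-o(1)$. This proves Theorem \ref{th3}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

This appendix records the facts about $f$ and $\gamma$ used above. Stirling's formula gives $C_j\sim4^j/(\sqrt\pi\,j^{3/2})$. Also $v_p>0$, and for $p\ge2$ the function $f$ is not linear, so that $\alpha_p<1$. Consequently,
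\begin{equation}\label{A1}
v_p\asymp2^pp^{-3/4},\qquad\alpha_p=\frac{m_{p+1}}{v_p}\asymp p^{-3/4}\quad(p\text{ odd}),\qquad\inf_{p\ge2}(1-\alpha_p^2)>0 .
\end{equation}

On $\gamma$, write $w=R_4e^{i\theta}$. Then $|z|^2=(R_4+R_4^{-1})^2-4\sin^2\theta$, with $R_4+R_4^{-1}\le2+16/p$, and $|dz|\le(8p^{-1/2}+2|\sin\theta|)\,d\theta$. For $1\le l\le4$, it follows that
\begin{equation}\label{A2}
\oint_\gamma|z|^{lp}\,|dz|\le C2^{lp}\int_0^{2\pi}e^{-\frac p2\sin^2\theta}\big(p^{-1/2}+|\sin\theta|\big)\,d\theta\le\frac{C2^{lp}}p .
\end{equation}

Lastly, $|\int f^jd\rho|\le Cp^{3(j-2)/4}$ for $j=3,4$, and
\begin{equation}\label{A3}
\int f^3d\rho\asymp p^{3/4}\quad(p\text{ even}),\qquad\int f^4d\rho-2\asymp p^{3/2}\quad(p\ge3\text{ odd}).
\end{equation}
For large $p$ these follow from Stirling's formula, so only the positivity of each left side in (\ref{A3}) needs checking. Products of the $U_j$ are nonnegative combinations of the $U_j$. Hence $f$ is such a combination, and for even $p$, $\int f^3d\rho\ge\beta_p^3\int U_2^3\,d\rho=\beta_p^3>0$. For odd $p\ge3$, the ratio $C_{j+1}/C_j=(4j+2)/(j+2)$ increases with $j$, so
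\[
\int f^4d\rho=\frac{C_{2p}}{C_p^2}=\prod_{0\le j<p}\frac{C_{p+j+1}/C_{p+j}}{C_{j+1}/C_j}\ge\frac{C_{p+1}}{C_p}\ge\frac{14}5>2 .
\]

\end{document}
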